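# Limits of A Priori Error Bounds for Aggregated Generalized Transportation Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far a priori bounds on the error of customer aggregation can be improved if they must be computable in polynomial time and valid for all supplies. The benchmark is the worst-case error over all supplies for which the aggregated problem is feasible. For rank-one arc multipliers, $m$ sources and $K$ clusters, a bound of Litvinchev and Rangel is shown to be within a factor $K$ of this benchmark, and a new bound within a factor $m(m-1)/2$. Unless P = NP, neither exponent can be lowered, and the same limit applies to choosing between two aggregated models. Beyond rank one no finite factor is attainable unless P = NP. If arcs may be missing, it is NP-hard to decide whether merging two customers can cause any error, even when only one multiplier differs from 1. On complete networks with all multipliers arbitrarily close to 1, it is NP-hard to distinguish a negligible worst-case error from one almost equal to the trivial bound.

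**Keywords:** Generalized Transportation Model; Aggregation; Aggregation Error Bounds; Hardness of Approximation

## 1 Introduction

Aggregation makes an optimization model smaller at the price of some accuracy. An error bound tells the modeler how high this price can be. A posteriori bounds use the solution of the aggregated model. A priori bounds do not, so they can be used to screen candidate models before any of them is solved. A survey is given in [13].

For the classical transportation problem (TP), Zipkin [16] obtained bounds of both kinds, and their use in comparing aggregated models was tested in [12]. In the generalized transportation problem (GTP) every arc has a multiplier $d_{ij}$. Evans [3] gave a posteriori bounds for the GTP. As reported in [11], it was conjectured in [3, 13] that it has no a priori bounds like those for the TP. Litvinchev and Rangel [11] nevertheless derived such bounds for rank-one multipliers, $d_{ij}=p_it_j$. On random problems they found that these bounds are a good guide to the level of aggregation. Their work raises two questions:

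- For rank-one multipliers, how much tighter can an efficiently computable a priori bound be, and how reliably can it compare two models?
- Can the rank-one assumption be relaxed?

A restriction is needed to make these questions meaningful, since for one given supply vector the error can be found by solving two linear programs. We use a property shared by all the a priori bounds in [11]: they remain valid when supplies are reduced. At ample supplies, such a bound is at least the *worst-case error* $E$ over all supplies for which the aggregated problem is feasible. We ask how closely $E$ can be bounded in polynomial time. For $m$ sources and $K$ clusters, the answers are as follows.

1. For rank-one multipliers, $E$ can be bounded within a factor $\min\{K,m(m-1)/2\}$ (Proposition 2). Unless P = NP, the factor $\min\{K,m^2\}^{1-\gamma}$ is unattainable for every fixed $\gamma>0$, even for the TP. It is also unattainable for choosing between two models of equal size (Proposition 4).
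2. If arcs may be missing, one multiplier different from 1 makes it NP-hard to decide whether $E=0$ (Proposition 5 and its corollary).
3. On complete networks with multipliers arbitrarily close to 1, it is NP-hard to distinguish $E\approx0$ from $E$ almost equal to the trivial bound given by the range of the costs (Proposition 6).

The last two results give a precise sense in which the informal conjecture of [3, 13] is true outside the class treated in [11].

We know of no earlier lower bounds of this kind for aggregation. The closest results concern the largest optimal value of a single TP with interval supplies and demands, which is NP-hard to compute in the equality-constrained form [8] (see also [5]). Our constructions draw on three known ideas. Graph products are used as in the work of Chalermsook, Laekhanukit and Nanongkai [2] on semi-induced matchings. Extreme vertices of polyhedra and nearly singular bases are known sources of hardness [4, 9, 10]. The passage from bounds to comparisons is Selman's argument [14].

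Section 2 defines the models and the worst-case error. Section 3 contains the upper and lower bounds. Section 4 gives a numerical example, and Section 5 concludes.

## 2 The original and the aggregated models

Let $S$ be a set of $m\ge2$ sources and $T$ a set of customers. For supplies $a\ge0$, the original problem is

$$
z^*(a)=\min\Big\{\sum_{i,j}c_{ij}x_{ij}\ :\ \sum_jd_{ij}x_{ij}\le a_i,\ \ \sum_ix_{ij}=b_j,\ \ x\ge0\Big\}.\tag{OP}
$$

The data are rational, with $b_j>0$ and $d_{ij}>0$. Adding a constant to all costs changes no error, so zero costs may be used in the constructions. The network is *complete* if every source is joined to every customer. Otherwise all sums, minima and maxima run over the existing arcs.

Partition $T$ into clusters $T_1,\dots,T_K$, where customers in the same cluster have the same sources. As in [3, 11], put

$$
\bar b_k=\sum_{j\in T_k}b_j,\qquad \bar c_{ik}=\frac1{\bar b_k}\sum_{j\in T_k}b_jc_{ij},\qquad \bar d_{ik}=\frac1{\bar b_k}\sum_{j\in T_k}b_jd_{ij}.
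$$

The aggregated problem (AP) is the GTP with these data and supplies $a$. Its variables are $X_{ik}$ and its optimal value is $\bar z(a)$. Call $a$ *admissible* if (AP) is feasible. Disaggregation by $x_{ij}=X_{ik}b_j/\bar b_k$ preserves costs and loads, so $e(a)=\bar z(a)-z^*(a)\ge0$ for admissible $a$.

A *model* consists of $b,c,d$ and the partition. Its worst-case error is

$$
E=\sup\{e(a): a\text{ admissible}\}.
$$

Both optimal values are continuous on the admissible set, so requiring $a>0$ would give the same $E$. A *uniform bound* assigns to each model a number $\varepsilon\ge E$. It has *factor* $\rho$ if also $\varepsilon\le\rho E$. The *trivial bound* is the uniform bound

$$
\varepsilon_0=\sum_jb_j\big(\max_ic_{ij}-\min_ic_{ij}\big).
$$

A *selection rule* with factor $\rho$ receives $b,c,d$ and two partitions with equally many clusters. It returns a partition whose worst-case error is at most $\rho$ times that of the other. Choosing the smaller value of a uniform bound with factor $\rho$ is such a rule.

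For $d_{ij}=p_it_j$, the a priori bounds of [11] have the form

$$
e(a)\le\max_{x\in W}\sum_{i,j}\delta_{ij}x_{ij},\qquad \delta_{ij}=\bar c_{ik}\,\frac{d_{ij}}{\bar d_{ik}}-c_{ij}\quad(j\in T_k).\tag{1}
$$

Here $W$ is a *localization*, that is, a closed bounded convex set containing an optimal solution of (OP). Keeping only the demand constraints and $x\ge0$ gives the uniform bound

$$
\varepsilon_d=\sum_jb_j\max_i\delta_{ij}.
$$

For the TP this is a bound of Zipkin [16].

**Remark 1.** Every a priori bound calculated in [11], including those tightened by dual search, is at least the maximum in (1) over the feasible set of (OP). The $\delta_{ij}$ do not depend on $a$, and the feasible set shrinks with $a$. Hence the bound at $a$ is valid for all admissible $a'\le a$. Supplies above $a_i^\infty=\sum_jd_{ij}b_j$ affect neither problem. Any bound with this property therefore becomes a uniform bound when evaluated at $a^\infty$, and is subject to the lower bounds below.

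If arcs may be missing, it is even enough that the bound survive reductions of the supplies by a fixed fraction $\sigma>0$. Attach to each source a private customer with multiplier 1 and demand $\Lambda=\max_ia_i^\infty/\sigma$. This merely shifts all supplies by $\Lambda$, and the bound can be evaluated at the supplies $a^\infty_i+\Lambda$.

For prices $u\ge0$ define

$$
\varphi(u)=\sum_jb_j\min_i(c_{ij}+u_id_{ij}),\qquad \bar\varphi(u)=\sum_k\bar b_k\min_i(\bar c_{ik}+u_i\bar d_{ik}).
$$

Write $g=\bar\varphi-\varphi=\sum_kg_k$, where $g_k$ collects the terms of cluster $k$. Concavity of the minimum gives $g_k\ge0$, and $g_k=0$ for a singleton. By linear programming duality,

$$
z^*(a)=\max_{u\ge0}\{\varphi(u)-u\cdot a\},\qquad \bar z(a)=\max_{u\ge0}\{\bar\varphi(u)-u\cdot a\}.\tag{2}
$$

The first part of the next statement is an a posteriori bound of [3]. The second is an instance of Toland's duality [15].

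**Proposition 1.** *If $\bar u$ is an optimal price vector for (AP) at $a$, then $e(a)\le g(\bar u)$. If $d_{ij}=p_it_j$, then $E=\sup_{u\ge0}g(u)$.*

**Proof.** The first claim follows by inserting $\bar u$ in both parts of (2). It gives $E\le\sup g$.

Now let $d_{ij}=p_it_j$ and fix $u\ge0$. Serve each customer from a source minimizing $c_{ij}+u_id_{ij}$. Let $x$ be this flow and $a$ its vector of loads. Then $z^*(a)\le\varphi(u)-u\cdot a$. Put

$$
\bar t_k=\frac1{\bar b_k}\sum_{j\in T_k}b_jt_j,\qquad X_{ik}=\frac1{\bar t_k}\sum_{j\in T_k}t_jx_{ij}.
$$

Since $\bar d_{ik}=p_i\bar t_k$, the flow $X$ meets the aggregated demands and has loads $a$. Thus $a$ is admissible, and (2) gives $\bar z(a)\ge\bar\varphi(u)-u\cdot a$. Hence $e(a)\ge g(u)$. ∎

## 3 The error bounds

### 3.1 A priori bounds for rank-one multipliers

Let $d_{ij}=p_it_j$. Replacing $b_j,c_{ij},u_i$ by $b_jt_j,\ c_{ij}/t_j,\ p_iu_i$ and all multipliers by 1 changes neither $g$ nor $\varepsilon_d$. We assume this has been done. Then $g$ is invariant under a common shift of the prices, so $u$ may range over $\mathbb R^m$.

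For sources $i\ne l$, let $g_k^{il}$ be the function $g_k$ with all other sources deleted. Set $g_k^{il}=0$ unless cluster $k$ is joined to both. Define the *pairwise bound*

$$
\varepsilon_2=\sum_{i<l}E_{il},\qquad E_{il}=\max_u\sum_kg_k^{il}(u).
$$

The function maximized in $E_{il}$ depends only on $u_i-u_l$. It is piecewise linear, has at most $|T|+K$ breakpoints, and vanishes beyond the extreme ones. Sorting the breakpoints therefore gives $\varepsilon_2$ in $O(m^2|T|\log|T|)$ operations, without solving (AP).

**Proposition 2.** *For rank-one multipliers,*

$$
E\le\varepsilon_d\le KE,\qquad E\le\varepsilon_2\le\frac{m(m-1)}2\,E .
$$

**Proof.** For $j\in T_k$,

$$
\min_i(\bar c_{ik}+u_i)-\min_i(c_{ij}+u_i)\le\max_i(\bar c_{ik}-c_{ij}).
$$

Equality holds for all $j\in T_k$ when $u_i=-\bar c_{ik}$. Hence $\varepsilon_d=\sum_k\max_ug_k(u)$. Since $0\le g_k\le g$, the first pair of inequalities follows from Proposition 1.

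For the second pair, fix $u$ and $k$, and let $i$ minimize $\bar c_{ik}+u_i$. With $[y]^+=\max\{0,y\}$,

$$
\begin{aligned}
g_k(u)&=\sum_{j\in T_k}b_j\max_l\,(c_{ij}+u_i-c_{lj}-u_l)\\
&\le\sum_{l\ne i}\sum_{j\in T_k}b_j[c_{ij}+u_i-c_{lj}-u_l]^+=\sum_{l\ne i}g_k^{il}(u).
\end{aligned}
$$

Summing over $k$ gives $g(u)\le\varepsilon_2$. Conversely, fix $u_i,u_l$ and make all other prices large. Then $g_k=g_k^{il}$ for the clusters joined to both sources, and $g_k\ge0$ for the rest. Hence $E_{il}\le E$ for each pair. ∎

### 3.2 Limits to tightening the a priori bounds

We now show that both exponents in Proposition 2 are optimal. Write $\alpha(G)$ for the independence number of a graph $G$.

**Proposition 3.** *Let $G$ have $n\ge2$ vertices, let $h\ge1$ be an integer, and put $A=\alpha(G)^h$. In time polynomial in $n^h$ one can construct a TP model such that*

$$
A(A-1)\le E\le A(A+hn).
$$

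*It has a complete network, $n^h$ sources, unit demands, and fewer than $n^{2h}$ clusters of two customers each.*

**Proof.** The sources are the $h$-tuples of vertices of $G$. Call two tuples adjacent if their entries in some coordinate are adjacent in $G$, and let $N(i)$ be the set of neighbors of $i$. A set of tuples is independent exactly when each of its coordinate projections is independent. The largest independent set of sources therefore has size $A$.

Number the ordered pairs $(i,l)$ of distinct nonadjacent sources by $k=1,2,\dots$, and put $C=2n^{2h}+1$. The pair with number $k$ defines a cluster of two customers with the following costs.

| Source | First customer | Second customer |
|---|---|---|
| $i$ | $2k-1$ | $2k+1$ |
| $l$ | $2k$ | $2k$ |
| any source in $N(i)\cup N(l)$ | $1$ | $1$ |
| any other source | $C$ | $C$ |

Put $\nu_k=\min_{x\ne i}(\bar c_{xk}+u_x)$. The identity

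$$
2\min\{y,\nu\}-\min\{y-1,\nu\}-\min\{y+1,\nu\}=[1-|y-\nu|]^+
$$

gives

$$
g_k(u)=\big[1-|u_i+2k-\nu_k|\big]^+.\tag{3}
$$

For the lower bound, set $u=0$ on an independent set of size $A$ and $u=C$ elsewhere. Each ordered pair of distinct sources in this set has $\nu_k=2k$, hence $g_k(u)=1$. Proposition 1 gives $E\ge A(A-1)$.

For the upper bound, fix any $u$ and let

$$
I=\{i: u_i<u_x\text{ for all }x\in N(i)\}.
$$

This set is independent, so $|I|\le A$. Call cluster $k$, with pair $(i,l)$, *active* if $g_k(u)>0$. For an active cluster and $x\in N(i)$,

$$
u_i+2k<\nu_k+1\le u_x+2 .
$$

Thus $i\in I$. We count the active clusters according to where $\nu_k$ is attained.

If it is attained at $l$, then $u_l+2k\le1+u_x$ for all $x\in N(l)$, so $l\in I$ too. There are at most $A(A-1)$ such clusters.

If it is attained in $N(i)\cup N(l)$, then $\nu_k=1+\min\{u_x:x\in N(i)\cup N(l)\}$. Every neighborhood is a union of sets from the family

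$$
Y_{q,v}=\{x:\ x_q\text{ is adjacent to }v\text{ in }G\},\qquad 1\le q\le h,\ v\in V(G).
$$

So $\nu_k$ is one of at most $hn$ numbers $1+\min\{u_x:x\in Y_{q,v}\}$.

If it is attained at any other source, then $\nu_k=C+\min_{x\ne i}u_x$, because no cost exceeds $C$.

For fixed $i$, the last two cases allow at most $hn+1$ values of $\nu_k$. By (3), each value makes at most one $k$ active. These cases contribute at most $A(hn+1)$ clusters. Since $g_k\le1$, we obtain $g(u)\le A(A-1)+A(hn+1)=A(A+hn)$. ∎

We need two known facts about Boolean formulas.

- **(Z)** Zuckerman [17], derandomizing Håstad [7]. For every fixed $\tau>0$ there is a polynomial-time map from formulas to graphs with $n\ge2$ vertices such that $\alpha\ge n^{1-\tau}$ if the formula is satisfiable, and $\alpha\le n^\tau$ otherwise.
- **(S)** Selman [14]. Suppose a polynomial-time algorithm, given two formulas, returns a satisfiable one whenever exactly one is satisfiable. Then P = NP. Indeed, it can be used to fix the variables of a satisfiable formula one at a time.

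**Proposition 4.** *Fix $0<\gamma<1$. Unless P = NP, no polynomial-time selection rule, and hence no polynomial-time uniform bound, has factor $K^{1-\gamma}$. This holds for TP models with complete networks, unit demands, clusters of at most two customers, and $K=3m^2$. In particular, the factor $m^{2-2\gamma}$ is also unattainable.*

**Proof.** Put $\tau=\gamma/4$. Given two formulas, let $G_0,G_1$ be the graphs from (Z), with $n_0,n_1$ vertices. We may assume that they are large, since a graph of bounded size decides its formula directly. Put

$$
m=\max\{n_0,n_1\}^{\lceil1/\tau\rceil}.
$$

For $s=0,1$, let $h_s$ be the largest integer with $n_s^{h_s}\le m$. Then $n_s\le m^\tau$, $n_s^{h_s}\ge m^{1-\tau}$ and $h_s\le\log_2m$.

Apply Proposition 3 to $G_s$ and $h_s$. Duplicate sources until there are $m$ of them, and add clusters of two identical customers until there are $m^2$ clusters. Neither operation changes $\sup g$. Let $E_s$ be the worst-case error of this model. If formula $s$ is satisfiable, then $A\ge m^{1-2\tau}$ and

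$$
E_s\ge\tfrac12m^{2-4\tau}.
$$

If it is not, then $A\le m^\tau$ and

$$
E_s\le2m^{2\tau}\log_2m .
$$

Identify the two sets of sources and take all the customers of both models. Let partition $P_s$ keep the clusters of model $s$ and leave the other $2m^2$ customers as singletons. Both partitions have $K=3m^2$ clusters. By Proposition 1, the worst-case error of $P_s$ is $E_s$. For large $m$,

$$
\frac{m^{2-6\tau}}{4\log_2m}>(3m^2)^{1-\gamma}.
$$

So if exactly one formula is satisfiable, a rule with factor $K^{1-\gamma}$ must reject the partition of that formula. Now (S) applies. ∎

### 3.3 One exceptional multiplier

By Proposition 2, a rank-one model has $E=0$ exactly when $\varepsilon_d=0$, whether or not arcs are missing. We show that changing one multiplier destroys every efficient test of this kind, unless P = NP. Write $\lambda(G)$ for the largest number of vertices on a simple path of $G$.

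**Proposition 5.** *Fix a rational $D>1$. Given a graph $G$ and an integer $\theta\ge0$, one can construct in polynomial time a model, with missing arcs, such that*

$$
E=[\lambda(G)-\theta]^+ .
$$

*One multiplier equals $D$ and all others equal 1. Only two customers are merged, and they differ only in that multiplier.*

**Proof.** Put $\bar D=(D+1)/2$ and $\beta=(D+1)/(D-1)$. Each of the $n$ vertices of $G$ is a customer with demand 1. There are two further customers, the *twins* $+$ and $-$, with demand $\beta$ each. The sources are:

- a hub $s$, serving every customer at cost 0;
- a reserve $r$, serving only the twins, at cost $\theta$;
- for each vertex $v$, a source $q_v$ serving only $v$, at cost 1;
- for each ordered pair $(v,w)$ of adjacent vertices, a source $q_{vw}$ serving $v$ at cost 1 and $w$ at cost 0.

The exceptional multiplier is $d_{r-}=D$. Merge the twins into a customer $*$, so that $\bar d_{r*}=\bar D$.

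*Lower bound.* Let $v_1,\dots,v_\lambda$ be a longest path. Put $a_r=\beta$ and $a_s=\beta+1$. Give supply 1 to $q_{v_pv_{p+1}}$ for $p<\lambda$, to $q_{v_\lambda}$, and to $q_v$ for each $v$ off the path. All other supplies are zero.

In (AP) the reserve can deliver at most $\beta/\bar D=\beta-1$. So $*$ needs all the supply of both $r$ and $s$. Then $v_1,v_2,\dots$ are forced in turn onto arcs of cost 1, as are the vertices off the path. This solution is feasible, and $\bar z(a)=\theta(\beta-1)+n$.

In (OP), serve $+$ from $r$, serve $-$ and $v_1$ from $s$, and serve $v_{p+1}$ from $q_{v_pv_{p+1}}$. Serve the remaining vertices as before. The cost is $\theta\beta+n-\lambda$. Thus $e(a)\ge\lambda-\theta$.

*Upper bound.* Let $a$ be admissible and let $x$ be optimal for (OP). Add the flows of the twins to obtain a flow $X$ on the aggregated network. It costs $z^*(a)$ and satisfies every constraint of (AP), except possibly the one at $r$. With $f=X_{r*}$,

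$$
a_r\ge x_{r+}+Dx_{r-}=\bar Df-\tfrac{D-1}2(x_{r+}-x_{r-})\ge\bar D(f-1).
$$

Hence $\Delta=f-a_r/\bar D\le1$. If $\Delta\le0$, then $X$ is feasible and $e(a)=0$.

Otherwise take a feasible solution $X'$ of (AP), and regard $X$ and $X'$ as ordinary flows. By flow decomposition [1], $X'-X$ is a sum of simple cycles and simple paths that agree with it in sign on every arc. Each path leads from a source whose outflow decreases to one whose outflow increases. The paths starting at $r$ have total value $f-X'_{r*}\ge\Delta$.

Add to $X$ portions of these paths with total value $\Delta$. The flow stays nonnegative and the constraint at $r$ becomes tight. The outflow of any other source either stays fixed or rises to at most its value in $X'$. The result is therefore feasible for (AP).

Each path used begins with $r,*,s$, which saves $\theta$ per unit. It cannot return to $s$, so its remaining customers are linked by sources $q_{vw}$ and form a simple path in $G$. There are at most $\lambda$ of them, and each adds at most 1 per unit to the cost. Hence $e(a)\le\Delta(\lambda-\theta)\le[\lambda-\theta]^+$. ∎

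**Corollary.** *For these models it is NP-hard to distinguish $E=1$ from $E=0$. Unless P = NP, no polynomial-time uniform bound for them has a finite factor, even one depending on the input. The same holds for selection rules on networks with missing arcs and two exceptional multipliers.*

**Proof.** Take $\theta=n-1$. Then $E=1$ if $G$ has a Hamiltonian path, and $E=0$ otherwise. The Hamiltonian path problem is NP-complete [6], and a bound with a finite factor vanishes exactly when $E=0$.

For selection, reduce two formulas to Hamiltonian path instances and take the disjoint union of the two networks. Let $P_s$ merge only the twins of network $s$. Its worst-case error is 1 if formula $s$ is satisfiable and 0 otherwise. Apply (S) as before. ∎

For $D=3$, all demands are 1 or 2 and all costs are integers below $n$, apart from the trivial case $n=1$. The hardness is thus not caused by large numbers.

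### 3.4 Complete networks

The problem in [11] is stated on a complete network. We show that in this setting a small departure from rank one can leave essentially nothing better than the trivial bound.

**Proposition 6.** *Fix rationals $0<\eta<1$ and $0<\tau<1/2$. Consider models with a complete network, unit demands, costs in $\{0,1\}$ and multipliers in $[1-\eta,1+\eta]$. Suppose that only two customers are merged, that they differ in only one multiplier, and that $\varepsilon_0=|T|-2$. For such models it is NP-hard to distinguish*

$$
E\ge\varepsilon_0-\tau\qquad\text{from}\qquad E\le\tau .
$$

**Proof.** We reduce from the NP-complete subset sum problem [6]. Given positive integers $\kappa_1,\dots,\kappa_{n-1},\kappa$ with $n\ge3$, it asks whether $\sum_p\sigma_p\kappa_p=\kappa$ for some $\sigma_p\in\{0,1\}$.

*Construction.* The customers are $1,\dots,n$, with indices taken modulo $n$, and two twins that are merged into $*$. The sources are $q_p^0,q_p^1$ for $p<n$, together with $q_n$ and $r$. Put $L=\lceil2+16(n+1)/\tau\rceil$. The following arcs of the aggregated network are called *short*.

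| Arc | Cost | Weight $w$ |
|---|---|---|
| $(q_p^\sigma,\ p)$ | 0 | $\sigma L\kappa_p$ |
| $(q_p^\sigma,\ p+1)$ | 1 | 0 |
| $(q_n,\ n)$ | 0 | 1 |
| $(q_n,\ 1)$ | 1 | $L\kappa$ |
| $(q_n,\ *)$ and $(r,\ *)$ | 0 | 0 |

All other arcs are *long*. They cost 0 if they enter $*$ and 1 otherwise. Let $M$ be $L$ plus the sum of the short weights. Give the long arcs the weights $8M,16M,32M,\dots$ in any order. Let $\Omega$ be the sum of all weights, and put

$$
N=\lceil\max\{\Omega^2,\ \Omega/\eta,\ nM/\tau\}\rceil,\qquad \bar d_{ik}=1+w_{ik}/N,\qquad \xi=8/N .
$$

The twins have the costs and multipliers of $*$, except that their multipliers at $r$ are $1-\xi$ and $1+\xi$. All numbers have polynomially many digits, all multipliers lie in $[1-\eta,1+\eta]$, and $\varepsilon_0=n$.

The *gain* of a cycle in the aggregated network is the alternating product of its multipliers, and its *weight* is the alternating sum of its weights. Since $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$, and $N\ge\Omega^2$,

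$$
|N\log(\text{gain})-\text{weight}|\le\tfrac12 .\tag{4}
$$

*The subset sum instance has no solution.* We first check that every cycle has weight at least $L-1$ in absolute value. If it contains a long arc, its heaviest arc outweighs all its other arcs together by at least $7M$. A cycle of short arcs avoids $r$ and $*$. Either it is $p,q_p^0,p+1,q_p^1$, with weight $\pm L\kappa_p$, or it passes through all of $1,\dots,n$. In the latter case its weight is

$$
\pm\Big(L\Big(\sum_p\sigma_p\kappa_p-\kappa\Big)+1\Big).\tag{5}
$$

This proves the claim, and (4) gives $|\log(\text{gain})|\ge(L-2)/N$ for every cycle.

Fix an admissible $a$. The dual feasible set of (AP) is

$$
\{(u,v):u\ge0,\ \ v_k\le\bar c_{ik}+u_i\bar d_{ik}\ \ \forall i,k\}.
$$

It contains no line, so some vertex $(u,v)$ is optimal. Put $U=\min_iu_i$. If $U>0$, there are at least as many tight arcs as nodes, so the tight arcs contain a cycle. At each customer on this cycle, the two numbers $u_i\bar d_{ik}$ are at least $U$ and differ by at most 1. Their logarithms differ by at most $1/U$. Summing around the cycle cancels the prices and gives $|\log(\text{gain})|\le(n+1)/U$. Therefore, whether or not $U>0$,

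$$
U\le\frac{(n+1)N}{L-2}.
$$

Put $y=\min_iu_i\bar d_{i*}\le2U$. The corresponding minima for the two twins are at least $(1-\xi)y$ and $y$. By Proposition 1,

$$
e(a)\le g(u)\le\xi y\le\frac{16(n+1)}{L-2}\le\tau .
$$

*The instance has a solution $\sigma$.* Write $q_p=q_p^{\sigma_p}$ for $p<n$. For $1\le p\le n$, let $\mu_p$ and $\nu_p$ be the multipliers of $(q_p,p)$ and $(q_p,p+1)$. Thus $\nu_p=1$ for $p<n$. By (4) and (5), $\Gamma=\prod_p\mu_p/\nu_p$ satisfies

$$
\frac1{2N}\le\log\Gamma\le\frac3{2N}.
$$

Let $X^\circ$ serve each customer $p$ from $q_{p-1}$, and serve $*$ with one unit from $q_n$ and one from $r$. Let $a$ be its vector of loads. Only $q_1,\dots,q_n,r$ have positive supply, and we disregard the other sources.

Define positive numbers $\pi_i$ by $\pi_r=\pi_{q_n}=1$ and

$$
\pi_{q_p}\mu_p=\Gamma^{1/n}\,\pi_{q_{p-1}}\nu_{p-1}\qquad(1\le p\le n).
$$

These equations are consistent by the definition of $\Gamma$, and they give $|\log\pi_i|\le M/N$. Consequently $\log(\pi_i\bar d_{ik})$ is at most $2M/N$ on short arcs and at least $6M/N$ on long arcs. Since $\Gamma>1$, the source $q_{p-1}$ is the unique minimizer of $\pi_i\bar d_{ip}$. For $*$, the minimizers are $q_n$ and $r$. So $X^\circ$ uses only minimizing arcs. Every feasible $X$ satisfies

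$$
\sum_{i,k}\pi_i\bar d_{ik}X_{ik}\le\sum_i\pi_ia_i=\sum_{i,k}\pi_i\bar d_{ik}X^\circ_{ik},
$$

and therefore also uses only minimizing arcs. Hence $\bar z(a)=n$.

In (OP), let $r$ serve all of the twin with multiplier $1-\xi$, and the amount $\xi/(1+\xi)$ of the other twin. Let $q_n$ serve the remainder. Compared with $X^\circ$, this frees at least $\xi/2=4/N$ at $q_n$. Now move the amount $y_p$ of customer $p$ from $q_{p-1}$ to $q_p$, where

$$
y_n=1,\qquad y_p=y_{p+1}/\mu_p\quad(p<n).
$$

Then $1-M/N\le y_p\le1$. The load of $q_p$ is unchanged for $p<n$. The load of $q_n$ rises by

$$
\mu_n-\nu_ny_1=\mu_n(1-1/\Gamma)\le2\log\Gamma\le3/N .
$$

The flow is thus feasible, and its cost is $\sum_p(1-y_p)\le nM/N\le\tau$. Hence $E\ge n-\tau$. ∎

**Corollary.** *Unless P = NP, for every polynomial-time uniform bound $\varepsilon$ there are models as in Proposition 6, with arbitrarily many customers, for which $E\le\tau$ but $\varepsilon\ge\varepsilon_0-\tau$.*

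**Proof.** Otherwise the test $\varepsilon\ge n-\tau$ would decide subset sum for all large $n$. Instances with bounded $n$ can be solved by enumeration. ∎

## 4 Numerical example

The following TP shows the difference between the bounds at a fixed supply vector. There are two sources, with supplies 1000 and 3000, and 4000 customers with unit demands. Source 2 serves every customer at cost 1. The customers form two families of 1000 pairs. At source 1, pair $k$ of the first family has costs $2k+1$ and $2k+3$, and every pair of the second family has costs $0.1$ and $1.9$. Model I merges the pairs of the first family, and Model II those of the second. Both have 3000 clusters.

Source 1 must ship exactly 1000 units. In (OP) and in Model I it serves the customers of cost $0.1$. In Model II it pays 1 per unit.

In (1), the only nonzero coefficients are $\pm1$ for Model I and $\pm0.9$ for Model II, all at source 1. This source can serve exactly the 1000 customers with positive coefficients. The maximum over the feasible set thus equals both $\varepsilon_d$ and the maximum under the supply constraints alone. So all the a priori bounds of [11] coincide.

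As in (3), each $g_k$ of a merged pair is a tent function of $u_1-u_2$. The tents have height 1 and disjoint interiors in Model I. They have height $0.9$ and coincide in Model II.

| | Bounds of [11] | Pairwise bound $\varepsilon_2$ | $E$ | Actual error |
|---|---|---|---|---|
| Model I | 1000 | 1 | 1 | 0 |
| Model II | 900 | 900 | 900 | 900 |

The bounds of [11] select the worse model, while the pairwise bound selects the better one. Deleting the second family from Model I gives $\varepsilon_d=KE$, so the factor $K$ in Proposition 2 is attained.

## 5 Conclusions

We measured a priori bounds against the worst-case aggregation error over all admissible supplies. For rank-one multipliers, the smaller of the Litvinchev–Rangel bound $\varepsilon_d$ and the pairwise bound $\varepsilon_2$ is within a factor $\min\{K,m(m-1)/2\}$ of this error. Unless P = NP, no polynomial-time uniform bound or selection rule improves either exponent. By Remark 1, this covers any efficient localization or dual search whose result stays valid when supplies are reduced.

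Under the same assumption, the rank-one condition cannot be relaxed even on one arc without losing every finite factor, if arcs may be missing. On complete networks, multipliers arbitrarily close to 1 already force such bounds to be essentially trivial on some nearly exact models.

These are worst-case statements, and they do not conflict with the correlations observed on random problems in [11]. Proposition 6 uses multipliers with polynomially many digits, and supplies at the boundary of feasibility. We do not know whether it holds for multipliers with polynomially bounded numerators and denominators. We also do not know whether Proposition 4 holds for costs given by distances in the plane.
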